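\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\pr}{\mathbb P}
\newcommand{\qr}{\mathbb Q}
\newcommand{\expected}{\mathbb E}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Pm}{\mathbf P}
\newcommand{\pmin}{p_{\mathsf{min}}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\reach}{\Diamond}
\newcommand{\Yes}{\mathbf{Yes}}
\newcommand{\No}{\mathbf{No}}

\title{A Short Proof of BSCC Detection\\ for Statistical Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
Daca, Henzinger, K\v{r}et\'insk\'y and Petrov showed how to recognise, with error probability at most $\delta$, that a run of an unknown finite Markov chain has entered a bottom strongly connected component, given only a positive lower bound on the nonzero transition probabilities. We give a short proof of their theorem, for the same algorithm and the same constants. We compare the chain with a process that gets trapped in a randomly chosen candidate component. Every path on which the algorithm errs is at least $1/\delta$ times as likely in that process, and the error bound follows. The argument needs no auxiliary lemmas and no conditioning on the candidates. Under the same assumptions, we recover the guarantees for reachability and linear temporal logic, and the stronger bound that holds conditionally on the component reached.
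\end{abstract}

\section{Introduction}

\emph{Statistical model checking} estimates the probability of a property from simulations of a Markov chain~\cite{YS}. For an unbounded property, each simulation needs a stopping rule. A natural moment to stop is when the run has entered and explored a bottom strongly connected component (BSCC), but the chain is unknown, and a set that looks closed may have an exit that has not been taken yet.

Daca, Henzinger, K\v{r}et\'insk\'y and Petrov~\cite{DHKP} solved this problem for finite chains whose nonzero transition probabilities are at least a known $\pmin>0$. Their algorithm follows the sets that look like a BSCC along the run, called \emph{candidates}. It accepts the $i$th candidate once the run has taken
\[
k_i=\frac{i-\log\delta}{-\log(1-\pmin)}
\]
further steps from each of its states without leaving it. (Here $\log$ has base~$2$.) Their main theorem \cite[Theorem~1]{DHKP} says that the algorithm errs with probability at most $\delta$. The proof goes through three lemmas. The first treats a fixed set of states. The second transfers this to the random $i$th candidate, by decomposing the run around the lifetime of that candidate, conditioning on its value and its state at birth, and applying the Markov property. The third combines the bounds over all $i$.

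\textbf{Our contribution} is a proof in which one inequality about a single finite path replaces all three lemmas. The idea is to \emph{compare the chain with a process in which a candidate really has no exit}. Choose $i$ with probability $2^{-i}$, and close the exits of the $i$th candidate when it appears. A path on which this candidate is wrongly accepted pays the factor $2^{-i}$ for the choice, and gains a factor of at least $(1-\pmin)^{-k_i}$ from the closed exits. The product is $1/\delta$. Since the new process has total mass one, the wrong paths have mass at most $\delta$ in the original chain.

\begin{example}\label{ex:line}
Consider states $v_0,\dots,v_m$ with $m\ge2$, where $v_0$ is initial and $v_m$ is absorbing. Every other $v_j$ loops or moves to $v_{j+1}$, each with probability $1/2$. For $\pmin=1/2$ and $\delta=1/8$ we have $k_i=i+3$. On the path $v_0v_0v_1v_1$, the first candidate is $\{v_0\}$ and the second is $\{v_1\}$. After five more loops, $\{v_1\}$ is wrongly accepted. The whole path has probability $2^{-8}$. In the new process, $\{v_1\}$ is closed with probability $1/4$, and then the last five steps are certain. The path thus gets probability at least $2^{-2}\cdot2^{-3}=2^{-8}/\delta$.
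\hfill$\triangle$
\end{example}

The theorem and its complete proof are in Section~\ref{sec:bscc}. The later sections derive consequences, including the test of~\cite{DHKP} for linear temporal logic (LTL). We do not revisit the mean-payoff and running-time results of that paper.

\textbf{Related work.}
The algorithm, the theorem and the applications to reachability and LTL are due to Daca et al.~\cite{DHKP}. Esparza, Kiefer, K\v{r}et\'insk\'y and Weininger~\cite{EKKW} extended their lemmas to an error bound conditioned on an LTL property; Section~\ref{sec:cond} obtains such a bound from our proof. Bounding an error probability by summing a likelihood-ratio inequality is the classical argument of Ville~\cite{Ville} and Wald~\cite{Wald}, and randomising the alternative is the method of mixtures~\cite{Robbins}. Kueffner et al.~\cite{KMWW} use such tests to estimate transition probabilities when the graph is known.

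The closest idea is due to Esparza and Fischer~\cite[Theorem~4]{EF}. They define a confidence score for LTL monitors as a likelihood ratio, and bound it below by $(1-\pmin)^{-k}$ when the path has taken $k$ steps from each state of its candidate. Their comparison chain is fitted to the observed path, so their inequality cannot be summed over paths. What we add is one comparison process that serves all wrong paths at once. To our knowledge, the theorem has not been proved in this way before.

\section{Preliminaries}

A \emph{Markov chain} $\Mc=(S,\Pm,\mu)$ has a finite state set $S$, a stochastic matrix $\Pm$ and an initial distribution $\mu$. Its graph has an edge $(s,t)$ whenever $\Pm(s,t)>0$. Throughout, $\pmin\in(0,1]$ is a lower bound on the nonzero entries of $\Pm$, and $\Pm(s,K):=\sum_{t\in K}\Pm(s,t)$.

A \emph{path} is a finite walk in the graph, and a \emph{run} is an infinite one. We write $\pr$ for the usual measure on runs. The probability that a run begins with $\pi=s_0\cdots s_n$ is
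\[
\pr[\pi]=\mu(s_0)\prod_{j=0}^{n-1}\Pm(s_j,s_{j+1}).
\]
The event that a run visits $G\subseteq S$ is denoted by $\reach G$.

A nonempty set $K$ of vertices of a directed graph is \emph{strongly connected} if for all $s,t\in K$ some walk of at least one step leads from $s$ to $t$ within $K$. It is a \emph{BSCC} if, in addition, no edge leaves it. Almost every run of a finite Markov chain enters a BSCC and visits all its states infinitely often~\cite[Theorem~10.27]{BK}. Our proof of the error bound does not use this fact, but the proof of termination does.

\section{Solution for reachability}

We first prove the theorem on BSCC detection, and then apply it to reachability.

\subsection{BSCC detection}\label{sec:bscc}

The \emph{graph of a path} consists of the states and edges that the path uses.

\begin{definition}[Candidate \cite{DHKP}]
The \emph{candidate} $K(\pi)$ of a path $\pi$ is the BSCC of the graph of $\pi$ that contains the last state of $\pi$. If there is none, $K(\pi)=\bot$. The candidate is a \emph{$k$-candidate} of $\pi$ if $\pi$ takes at least $k$ steps from each of its states.
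\end{definition}

A candidate is strongly connected in $\Mc$. Also, once $\pi$ has entered $K(\pi)$, it stays there, because no edge of $\pi$ leaves this set.

Algorithm~\ref{alg:bscc} is Algorithm~1 of~\cite{DHKP}. The counter $i$ numbers the candidates, and $b$ is the position at which the latest one appeared. The final test spells out what is called a \emph{strong $k_i$-candidate} there. For $\pmin=1$, read $k_i=0$.

\begin{algorithm}[ht]
\caption{\textsc{ReachedBSCC}}\label{alg:bscc}
\begin{algorithmic}
\Require path $\pi=s_0\cdots s_n$, bounds $\pmin$ and $\delta$
\State $C\gets\bot$, $i\gets0$
\For{$j=0$ to $n$}
  \If{$K(s_0\cdots s_j)\notin\{\bot,C\}$}
    \State $C\gets K(s_0\cdots s_j)$, \ $i\gets i+1$, \ $b\gets j$
  \EndIf
\EndFor
\State $k_i\gets (i-\log\delta)/(-\log(1-\pmin))$
\If{$K(\pi)\ne\bot$ and $K(\pi)$ is a $k_i$-candidate of $s_b\cdots s_n$}
  \Return $\Yes$
\Else\ \Return $\No$
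\EndIf
\end{algorithmic}
\end{algorithm}

The algorithm is called on the growing prefixes of a run, and $\No$ means that the simulation continues. Call a path \emph{wrong} if the answer on it is $\Yes$ although its candidate is not a BSCC of $\Mc$. Let $\Err$ be the set of runs with a wrong prefix. Correctness means that $\Err$ is unlikely and that $\Yes$ eventually comes.

\begin{theorem}[{\cite[Theorem~1]{DHKP}}]\label{thm:main}
Let $\Mc$ be a finite Markov chain whose nonzero transition probabilities are at least $\pmin>0$, and let $\delta>0$. Then:
\begin{enumerate}
\item[(a)] $\pr[\Err]\le\delta$.
\item[(b)] Almost surely, on all sufficiently long prefixes of the run, Algorithm~\ref{alg:bscc} answers $\Yes$ and the candidate is the BSCC that the run enters.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $\pmin=1$, every state has only one successor, so every candidate is a BSCC and no path is wrong. Assume $\pmin<1$.

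Define a second distribution $\qr$ on runs as follows. Draw $I\ge1$, with probability $2^{-i}$ for $I=i$. Simulate $\Mc$ until the counter of the algorithm reaches $I$, or forever if it never does. From then on stay in the current candidate $K$, moving from $s$ to $t\in K$ with probability $\Pm(s,t)/\Pm(s,K)$. The denominator is positive because $K$ is strongly connected.

Let $\pi=s_0\cdots s_n$ be a wrong path with candidate $K$, and let $i,b$ be the values computed on $\pi$. As $K$ is not a BSCC,
\begin{equation}\label{eq:exit}
\Pm(s,K)\le1-\pmin\quad\text{for some }s\in K.
\end{equation}
The suffix $s_b\cdots s_n$ stays in $K$ and takes at least $k_i$ steps from this $s$. Counting only the outcome $I=i$, we get
\begin{equation}\label{eq:key}
\qr[\pi]\;\ge\;2^{-i}\,\pr[\pi]\prod_{j=b}^{n-1}\frac1{\Pm(s_j,K)}
\;\ge\;2^{-i}(1-\pmin)^{-k_i}\,\pr[\pi]\;=\;\frac{\pr[\pi]}{\delta},
\end{equation}
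since every factor of the product is at least $1$ and $(1-\pmin)^{k_i}=\delta2^{-i}$.

Let $W$ be the set of wrong paths with no wrong proper prefix. Every run in $\Err$ begins with a member of $W$, and no run begins with two. Hence
\[
\pr[\Err]=\sum_{\pi\in W}\pr[\pi]\le\delta\sum_{\pi\in W}\qr[\pi]\le\delta.
\]

(b) Almost surely the run enters a BSCC $B$ and visits all its states infinitely often. Then every suffix of the run contains a closed walk through all states of $B$. As soon as a prefix contains such a walk, $B$ is the candidate of that prefix and of all longer ones. So $i$ and $b$ are eventually constant. For the same reason, $B$ is the candidate of $s_b\cdots s_n$ for all large $n$, and the number of steps from each of its states eventually exceeds $k_i$.
\qed
\end{proof}

\subsection{Hypothesis testing}\label{sec:test}

The applications now follow as in~\cite{DHKP}; we include the short derivations. Given $G\subseteq S$, simulate a run until it visits $G$ or Algorithm~\ref{alg:bscc} answers $\Yes$. By Theorem~\ref{thm:main}(b), this stops almost surely. Let $X_G$ be $1$ if $G$ has been visited, and $0$ otherwise.

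\begin{corollary}\label{cor:reach}
Under the assumptions of Theorem~\ref{thm:main}, $\pr[\reach G]-\delta\le\expected[X_G]\le\pr[\reach G]$.
\end{corollary}
\begin{proof}
If $X_G=1$, the run is in $\reach G$. If $X_G=0$ and the run is not in $\Err$, then it has entered a BSCC and seen all its states without meeting $G$, so it is not in $\reach G$. Apply Theorem~\ref{thm:main}(a).
\qed
\end{proof}

Suppose we must decide between $x\ge p+\varepsilon$ and $x\le p-\varepsilon$, with error bounds $\alpha,\beta\in(0,1)$, and can sample a Bernoulli variable $X$ with $|\expected[X]-x|\le\delta<\varepsilon$. The two hypotheses imply
\[
\expected[X]\ge p+(\varepsilon-\delta)\qquad\text{and}\qquad \expected[X]\le p-(\varepsilon-\delta),
\]
respectively. Any test for this pair therefore decides the original pair with the same error bounds. For example, compare $p$ with the mean of
\[
N\ge\frac{\ln(1/\min\{\alpha,\beta\})}{2(\varepsilon-\delta)^2}
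\]
independent samples. This suffices by Hoeffding's inequality~\cite{Hoeffding}, which bounds the probability that the mean deviates from $\expected[X]$ by at least $t>0$ in a given direction by $e^{-2Nt^2}$.

\section{Extensions}

We treat LTL next, and then show that the same proof bounds the error separately for each BSCC.

\subsection{Linear temporal logic}

Let the states of $\Mc$ be labelled by atomic propositions, and let $\varphi$ be an LTL formula. We use the standard product construction~\cite[Section~10.3]{BK}. There is a deterministic Rabin automaton $\mathcal A$ for $\varphi$. Running it alongside $\Mc$ gives a finite Markov chain $\Mc\otimes\mathcal A$ whose nonzero transition probabilities are again at least $\pmin$. A set of product states is \emph{accepting} if, for some Rabin pair $(E,F)$ of $\mathcal A$, it avoids $S\times E$ and meets $S\times F$. Almost surely, a run satisfies $\varphi$ if and only if its product run enters an accepting BSCC.

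Simulate the product until Algorithm~\ref{alg:bscc} answers $\Yes$. Let $X_\varphi$ be $1$ if the candidate is then accepting, and $0$ otherwise.

\begin{corollary}\label{cor:ltl}
Under the assumptions of Theorem~\ref{thm:main}, this simulation stops almost surely, and $|\expected[X_\varphi]-\pr[\Mc\models\varphi]|\le\delta$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to the product. Outside $\Err$, the reported candidate is the BSCC that the run enters. So, up to a null set, $X_\varphi$ differs from the indicator of $\varphi$ only on $\Err$.
\qed
\end{proof}

Together with Section~\ref{sec:test}, this gives the LTL test of~\cite{DHKP}. It decides between $\pr[\Mc\models\varphi]\ge p+\varepsilon$ and $\pr[\Mc\models\varphi]\le p-\varepsilon$ with prescribed error bounds, using only $\pmin$ and simulations in which the states are observed.

\subsection{Conditioning on the BSCC reached}\label{sec:cond}

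The proof of Theorem~\ref{thm:main}(a) uses $\pmin$ only through~\eqref{eq:exit}, and this property survives conditioning on where the run ends. We obtain a version, for a single BSCC, of the conditional bound of Esparza et al.~\cite[Lemma~2 of the preprint]{EKKW}.

\begin{theorem}\label{thm:cond}
Under the assumptions of Theorem~\ref{thm:main}, every BSCC $B$ satisfies $\pr[\Err\cap\reach B]\le\delta\,\pr[\reach B]$.
\end{theorem}
\begin{proof}
Assume $\pmin<1$ and $\pr[\reach B]>0$, as otherwise the left side is zero. Let $h(s)$ be the probability of reaching $B$ from $s$, so that $h(s)=\sum_t\Pm(s,t)h(t)$ for all $s$. On the states with $h>0$, define Doob's transformed chain~\cite{Doob} by
\[
\mu'(s)=\frac{\mu(s)h(s)}{\pr[\reach B]},\qquad \Pm'(s,t)=\frac{\Pm(s,t)h(t)}{h(s)}.
\]
It has the same edges as $\Mc$ on these states. It gives $\pi=s_0\cdots s_n$ the probability $\pr[\pi]h(s_n)/\pr[\reach B]$, so its law is $\pr[\,\cdot\mid\reach B]$. We can repeat the proof of Theorem~\ref{thm:main}(a) for this chain once we verify~\eqref{eq:exit} for $\Pm'$.

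Let $K$ be a strongly connected set on which $h>0$ and which is not a BSCC of $\Mc$. Let $H\subseteq K$ consist of the states where $h$ attains its maximum over $K$. Suppose that no edge of $\Mc$ leads from $H$ out of $K$. By the equation for $h$, all successors of states in $H$ then lie in $H$. Strong connectivity gives $H=K$, so $K$ is a BSCC, a contradiction. Hence some $s\in H$ has an edge leaving $K$, and
\[
\Pm'(s,K)=\sum_{t\in K}\Pm(s,t)\frac{h(t)}{h(s)}\le\Pm(s,K)\le1-\pmin.
\]
This is~\eqref{eq:exit} for $\Pm'$.
\qed
\end{proof}

Summing separately over the accepting and the other BSCCs of the product sharpens Corollary~\ref{cor:ltl}. With $x=\pr[\Mc\models\varphi]$, we get
\[
(1-\delta)\,x\le\expected[X_\varphi]\le x+\delta\,(1-x).
\]

\section{Discussion and conclusion}

Two ingredients of the original proof remain: a false candidate has an exit, and the $i$th candidate is given the weight $2^{-i}$. What disappears is the analysis of the run conditioned on a random candidate. In~\eqref{eq:key} the path is fixed, so $K$, $i$, $b$ and the exit state are constants, and we only compare two finite products.

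That conditioning needs care. Lemma~1 of~\cite{DHKP} bounds by $(1-\pmin)^k$ the probability that a non-BSCC set $K$ becomes a $k$-candidate, given that a state $s\in K$ is reached. As printed, this fails. Let the initial state $t$ move to $s$ or to an absorbing state, each with probability $1/2$, and let $s$ always return to $t$. Given $\reach\{s\}$, the run begins with $tst$, so $\{s,t\}$ becomes a $1$-candidate with probability $1$, not at most $1/2$. The lemma is repaired by starting the chain in $s$, and the theorem is unaffected. In our proof the issue does not arise.

\textbf{Conclusion.}
The error bound for BSCC detection is a single likelihood-ratio inequality, summed over the first wrong prefixes. This also explains the thresholds of~\cite{DHKP}: $k_i$ is the number of avoided exits that makes up for the weight $2^{-i}$ and leaves a factor $1/\delta$.

\end{document}
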